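# Sharp Discretisation Error and Provable State Abstraction for Admission Control in Multiclass Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the admission of priced tasks to $N$ identical servers with no buffer, where each task class has its own service rate and time-varying Poisson arrivals. Rigter et al. (2022) proved that a discrete-time approximation of this problem converges as the time step $\Delta$ tends to zero. We determine the worst-case relative error of the approximation when its data are integrated over each step. If at most $\lambda$ arrivals are expected per step, this error is $(1/e+o(1))\,\lambda\ln(1/\lambda)$ as $\lambda\to0$. The worst case is taken over all horizons, numbers of servers and classes, service rates and price distributions. If the service rates are at most $\mu$, the error is $\Theta\big(\lambda+\lambda\ln^+(\min\{\mu\Delta,1\}/\lambda)\big)$. We then construct an abstract discrete-time model that yields a $(1-\varepsilon)$-optimal policy. Its size is bounded in terms of $\varepsilon$ and $\mu T$ alone, where $T$ is the horizon.

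## 1 Introduction

A team that reviews suspicious payments cannot examine every alert. Each alert it takes on occupies a reviewer, who may then miss a more valuable one. Rigter et al. (2022) model this as admission control in a multiclass queue, and solve the model by dynamic programming on a time grid. Their main theorem (their Proposition 4) says that, for a fixed instance with Lipschitz arrival rates, the discrete values and critical prices converge to the continuous ones.

That theorem does not say how fine the grid must be, and the estimates in its proof grow with the horizon and with $(N!)^{|K|}$, where $|K|$ is the number of classes. It also concerns the full state space, which is too large when there are many servers and classes. Rigter et al. therefore use state abstraction, and they leave open a reward guarantee in terms of the number of abstract states.

This paper contributes:

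1. a multiplicative error bound that depends only on the expected number of arrivals per step, and improves when services are slow (Proposition 1), together with the quantitative convergence theorem it implies (Proposition 3);
2. instances showing that the bound has the right order and the right leading constant (Proposition 2);
3. an abstraction with a reward guarantee, whose numbers of states and time steps are bounded independently of the number of servers, the number of classes, the arrival rates and the prices (Proposition 4).

## 2 Related Work

Threshold policies for tasks with random prices and Poisson arrivals go back to Albright (1974). The closest work to ours is Rigter et al. (2022), from which we take the model and the dynamic programme.

Van Dijk and Hordijk (1996) analyse time discretisation of controlled Markov processes through smoothness, consistency and stability. First-order convergence for a fixed smooth instance belongs to that theory, and we do not claim it as new. Fearnley et al. (2011) give higher-order schemes for time-bounded reachability. Such analyses add up one-step errors, which gives additive bounds that grow with the horizon and the total transition rate. In contrast, our bound is multiplicative and uniform over instances. It also shows that the uniform rate is not first order.

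For reusable resources, Levi and Radovanović (2010) and Feng, Niazadeh and Saberi (2024) compare policies with a linear relaxation; see also Aminian, Niazadeh and Nuti (2026). The ratio of Feng et al. is $1-\min\{1/2,O(\sqrt{\log N/N})\}$, which approaches one only as $N$ grows. Treating large capacities by a relaxation and small ones by dynamic programming is an idea used by Anari et al. (2019). Here it would leave $|K|^{\tilde O(\varepsilon^{-2})}$ states, and a number of steps that grows with the arrival rates. We use these ideas in our first reduction and then remove both dependences.

Our remaining reductions follow the pattern of rounding and coupling in Segev (2025) and Akchen, Bozkurt and Lin (2026). Those papers obtain quasi-polynomial approximation schemes for different service problems in discrete time.

## 3 Problem Formulation

**Problem 1.** There are $N$ servers and a finite set $K$ of classes. Class $k$ arrives as a Poisson process with integrable rate $\Lambda_k(t)$ on $(0,T]$. Its prices are independent copies of a variable $p_k\ge0$ with finite mean, and its service times are exponential with rate $\mu_k>0$. On seeing the class and price of an arrival, the controller either starts it on a free server or loses it. The aim is to maximise the expected total price of the tasks finished by time $T$.

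We call an instance *regular* if the rates are Lipschitz and the prices have densities, as Rigter et al. assume.

Accepting a task of class $k$ and price $p$ at time $s$ is worth $r=p\,g_k(s)$, where $g_k(s)=1-e^{-\mu_k(T-s)}$. We therefore work with a slightly more general model. Tasks $(s,k,r)$ form a Poisson process with finite intensity measure $\nu$, and acceptance pays $r$ at once. We assume that $\int r\,d\nu<\infty$ and that the time marginal of $\nu$ has a density. In this model we allow $\mu_k=0$.

Let $\mathbf n=(n_k)_{k\in K}$ count the tasks in service. The optimal reward from acceptances after time $t$ solves

$$
\begin{aligned}
\overline Q(\mathbf n,t)={}&\int_t^T\sum_k n_k\mu_k\big[\overline Q(\mathbf n-\mathbf e_k,s)-\overline Q(\mathbf n,s)\big]ds\\
&+\mathbf 1_{|\mathbf n|<N}\int_{s>t}\big(r-\overline Q(\mathbf n,s)+\overline Q(\mathbf n+\mathbf e_k,s)\big)^+d\nu .
\end{aligned}\tag{1}
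$$

Write $\mathrm{OPT}=\overline Q(\mathbf 0,0)$. The optimal policy is deterministic and Markov. In Problem 1 it accepts when a server is free and the price is at least the *critical price*

$$\overline p_{cr}(\mathbf n,k,t)=\big(\overline Q(\mathbf n,t)-\overline Q(\mathbf n+\mathbf e_k,t)\big)/g_k(t).$$

The value $\overline V$ of a state with a task on offer is the larger of $\overline Q(\mathbf n,t)$ and, if a server is free, $p\,g_k(t)+\overline Q(\mathbf n+\mathbf e_k,t)$.

We use the standard fact that side information does not help. Suppose that, given the controller's information, the residual service times are independent exponentials with the stated rates, and future arrivals are independent of them and keep their law. By (1) and Dynkin's formula, the reward collected plus $\overline Q$ is then a supermartingale, so the expected reward is at most $\overline Q$. In particular, a controller may simulate tasks that do not exist. This gives

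$$\overline Q(\mathbf n,t)\le\overline Q(\mathbf 0,t)\le \mathrm{OPT}.\tag{2}$$

## 4 Discrete-Time Solution

### 4.1 Discrete-Time Formulation

Take epochs $0=t_0<\dots<t_H=T$ and cells $I_i=(t_i,t_{i+1}]$. Let $\nu_i$ be the restriction of $\nu$ to arrivals in $I_i$, and let $\lambda_i$ be its mass.

One uniformly chosen arrival of $I_i$, if there is any, is offered at $t_{i+1}$. The offer has sub-probability law $c_i\nu_i$, where $c_i=(1-e^{-\lambda_i})/\lambda_i\in[e^{-\lambda_i},1]$, with $c_i=1$ if $\lambda_i=0$. Let $\mathbf n'$ count the tasks of $\mathbf n$ that survive the cell. The discrete value satisfies $Q(\cdot,T)=0$ and

$$
Q(\mathbf n,t_i)=\mathbb E\Big[Q(\mathbf n',t_{i+1})+\mathbf 1_{|\mathbf n'|<N}\,c_i\!\int\!\big(r-Q(\mathbf n',t_{i+1})+Q(\mathbf n'+\mathbf e_k,t_{i+1})\big)^+d\nu_i\Big].\tag{3}
$$

Again a deterministic Markov threshold policy is optimal and side information does not help. Lowering the law of the offers does not help either, since the integrand is nonnegative.

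The model of Rigter et al., which they call the STA-HMDP, is (3) with sampled data: on $I_i$ it uses the rates $\Lambda_k(t_i)$ and the rewards $p\,g_k(t_{i+1})$. Sampling admits no uniform relative bound, because a nonzero rate can vanish at every epoch. We therefore analyse (3) first and then account for sampling.

### 4.2 Approximation Error

Let $\Delta$ be the largest cell length. Let $\lambda>0$ and $\mu$ be any upper bounds on the $\lambda_i$ and the $\mu_k$. With $\ln^+x=\max\{0,\ln x\}$, put

$$
L=\ln^+\frac{\min\{\mu\Delta,1\}}{\lambda},\qquad
\delta=\begin{cases}\min\{\lambda+\mu\Delta,\ \lambda(4+L/e)\}&\text{on a uniform grid,}\\ \lambda+\mu\Delta&\text{on any other grid.}\end{cases}
$$

All proofs follow the references.

**Proposition 1 (Uniform error bound).** *Suppose $\delta<1$. For every $\mathbf n$ and $t_i$,*

$$(1-\delta)\,\overline Q(\mathbf n,t_i)\le Q(\mathbf n,t_i),\tag{4}$$

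$$(1-\delta)\,Q(\mathbf n,t_i)\le \overline Q(\mathbf n,t_i)+\Delta\Big(\sum_k n_k\mu_k\Big)\overline Q(\mathbf 0,t_i).\tag{5}$$

*From the empty state, the solution of (3) yields a randomised continuous-time policy with expected reward at least $(1-\delta)Q(\mathbf 0,0)\ge(1-\delta)^2\,\mathrm{OPT}$.*

The last term of (5) vanishes at $\mathbf n=\mathbf 0$. Some such term is needed at other states. If all servers are busy and all arrivals come just after $t_i$, the ratio $Q/\overline Q$ is unbounded.

The proof uses only that a subset of a feasible set of tasks is feasible. Proposition 1 therefore also holds when tasks need several servers or several kinds of resource.

**Proposition 2 (Sharpness).** *Fix $\lambda\in(0,1)$ and $\mu\Delta>0$. Among regular instances on uniform grids that respect these bounds:*

*(a) some instance has $\mathrm{OPT}/Q(\mathbf 0,0)\ge1+\lambda/2$;*

*(b) if $L\ge4$ and $\gamma<\frac{\lambda}{e}\big(L-\ln(3L)-1\big)$, then one single-server instance has $Q(\mathbf 0,0)/\mathrm{OPT}\ge1+\gamma$, and another has $\mathrm{OPT}/Q(\mathbf 0,0)\ge1+\gamma$.*

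For $\lambda\le1/10$, the two propositions give

$$\sup\Big|\frac{Q(\mathbf 0,0)}{\mathrm{OPT}}-1\Big|=\Theta\big(\lambda(1+L)\big),$$

and this supremum is $(1/e+o(1))\lambda L$ as $L\to\infty$. With unrestricted service rates, $L=\ln(1/\lambda)$. Part (b) also shows that the discrete value can err in either direction.

We now return to the STA-HMDP, and write $V^\circ$ and $p^\circ_{cr}$ for its values and critical prices. For $s\in I_j$, let $\lfloor s\rfloor=t_j$.

**Proposition 3 (Error of the STA-HMDP).** *Take a uniform grid. Suppose $\Lambda^*=\sup_t\sum_k\Lambda_k(t)$ is finite, and that $\delta<1$ for $\lambda=\Lambda^*\Delta$. Define*

$$
\beta_i=\sum_k\mathbb E[p_k]\Big(\int_{t_i}^T|\Lambda_k(s)-\Lambda_k(\lfloor s\rfloor)|\,ds+\Lambda^*\Delta\,g_k(t_i)\Big),
$$

$$
\eta_i=\beta_i+\frac{\delta+N\mu\Delta}{1-\delta}\big(\overline Q(\mathbf 0,t_i)+\beta_i\big).
$$

*At every state and every epoch $t_i<T$,*

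$$|V^\circ-\overline V|\le\eta_i,\qquad |p^\circ_{cr}-\overline p_{cr}|\le2\eta_i/g_k(t_i).$$

*For Lipschitz rates both errors are $O(\Delta)$, uniformly over states and epochs. For rates of bounded variation the value error is still $O(\Delta)$.*

This contains the convergence theorem of Rigter et al. It also covers discontinuous rates such as step functions.

## 5 Approximation via State Abstraction

Recursion (3) has $\binom{N+|K|}{N}$ states. By Proposition 2, a uniform guarantee also requires few arrivals per step. To avoid both costs, we simplify the instance before discretising it.

Fix $\varepsilon\in(0,1/15)$. Let $\tau=1+\mu T$ and $N_0=\lceil2\varepsilon^{-2}\ln(1/\varepsilon)\rceil$.

### 5.1 The Abstract Model

**Step 1: group the servers.** Let $G=\max\{1,\lfloor N/N_0\rfloor\}$ and $N'=\lfloor N/G\rfloor<2N_0$. Instance 1 has $N'$ servers and intensity $\nu/G$. Put $\ell=\ln(N'\tau/\varepsilon)$, so that $\ell=O(\log(\tau/\varepsilon))$.

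**Step 2: aggregate the classes.** Replace each rate below $\varepsilon/T$ by $0$. Round every other rate down to the form $(\varepsilon/T)(1+\varepsilon/\ell)^j$, with $j\ge0$ an integer. Leave the rewards $r$ unchanged and merge classes with equal rounded rates. This gives Instance 2, which has $K'=O(\ell^2/\varepsilon)$ classes.

**Step 3: filter the arrivals.** Let $\rho$ be the least $y\ge0$ such that the tasks with $r>y$ have mass at most $1$ in Instance 2. Keep the tasks with $r>\rho$, and remove those with $r\le\rho e^{-\ell}$.

Divide $(0,T]$ into $\lceil\tau/\varepsilon\rceil$ equal blocks. Each remaining task has a *type*, consisting of its block, its class and the integer $\lfloor\varepsilon^{-1}\ln(\rho/r)\rfloor$. If a type has mass above $4N_0$, keep only its tasks arriving after a fixed time, chosen so that the kept mass is $4N_0$. Keep the other types whole. This gives Instance 3.

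**Step 4: discretise.** Cut each block into the fewest cells of kept mass at most $\varepsilon$. The *abstract model* is (3) for Instance 3 on this grid.

### 5.2 Value Iteration with State Abstraction

**Proposition 4 (Abstraction guarantee).** *The abstract model has $O(\tau\ell^4/\varepsilon^6)$ epochs and at most*

$$\min\Big\{\exp\big(O(\varepsilon^{-1}\ell^2\log(1/\varepsilon))\big),\ (\ell/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\Big\}$$

*states $\mathbf n$, where the implied constants are absolute. Its solution yields a randomised policy for Problem 1 with expected reward at least $(1-14\varepsilon)\,\mathrm{OPT}$.*

The policy routes arrivals at random to $G$ groups of servers. Each group maintains a simulated abstract state and consults the same table of thresholds.

By the first bound, a budget of $M\ge3$ abstract states secures

$$\Big(1-O\Big(\frac{\log^3(\tau\log M)}{\log M}\Big)\Big)\mathrm{OPT}.$$

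This is a guarantee of the kind Rigter et al. ask for. It applies to our abstraction, and we make no claim about their clustering heuristics.

By the second bound, value iteration needs at most $f(\varepsilon)\tau^2$ arithmetic operations and evaluations of the integrals in (3), for a function $f$ of $\varepsilon$ alone.

## 6 Conclusion

We have found the worst-case error of time discretisation for multiclass admission control, including its leading constant. We have also shown that a discrete model whose size is bounded in terms of $\varepsilon$ and $\mu T$ suffices for near-optimal control. We do not know whether the size bounds in Proposition 4 are optimal, or whether the problem has a fully polynomial approximation scheme.

## References

- Akchen, Y.-C.; Bozkurt, S. A.; and Lin, C.-A. 2026. Recommending services to congestion-averse customers: near-optimal and constant-factor approximation algorithms. arXiv:2609.30812.
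- Albright, S. C. 1974. Optimal sequential assignments with random arrival times. *Management Science* 21.
- Aminian, M. R.; Niazadeh, R.; and Nuti, P. 2026. Stationary online contention resolution schemes: theory and applications to Bayesian online resource allocation. arXiv:2603.21532.
- Anari, N.; Niazadeh, R.; Saberi, A.; and Shameli, A. 2019. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. *EC*.
- Fearnley, J.; Rabe, M.; Schewe, S.; and Zhang, L. 2011. Efficient approximation of optimal control for continuous-time Markov games. arXiv:1011.0397.
- Feng, Y.; Niazadeh, R.; and Saberi, A. 2024. Near-optimal Bayesian online assortment of reusable resources. *Operations Research*.
- Last, G.; and Penrose, M. 2017. *Lectures on the Poisson Process*. Cambridge University Press.
- Levi, R.; and Radovanović, A. 2010. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research* 58.
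- Rigter, M.; Dervovic, D.; Hassanzadeh, P.; Long, J.; Zehtabi, P.; and Magazzeni, D. 2022. Optimal admission control for multiclass queues with time-varying arrival rates via state abstraction. *AAAI*. arXiv:2203.08019.
- Segev, D. 2025. Near-optimal adaptive policies for serving stochastically departing customers. *Operations Research*.
- van Dijk, N. M.; and Hordijk, A. 1996. Time-discretization for controlled Markov processes, I and II. *Kybernetika* 32.

## A Proof of Proposition 1

We use the Mecke equation (Last and Penrose 2017, Theorem 4.1). For a Poisson process $\Pi$ with intensity $m$ and a measurable $F\ge0$, it states that

$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb E\,F(x,\Pi\cup\{x\})\,m(dx).$$

By restricting the instance to $(t_i,T]$, we may assume $i=0$. For each inequality, a *virtual* system runs the optimal policy of one model, and a *real* system in the other model copies its acceptances.

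Give each task of class $k$ two independent exponential variables of rate $\mu_k$: its virtual service time $S$, and a spare $S^*$. The virtual system does not depend on the spares. Let $R_j$ be its reward from the tasks of cell $I_j$.

### A.1 Slow and Fast Classes

Fix $\theta\ge0$. Call class $k$ *slow* if $\mu_k\Delta\le\theta$, and *fast* otherwise. Define

$$h(u)=\max_{k\text{ fast}}\min\{\mu_k\Delta,1\}\,e^{-u\mu_k\Delta},\qquad\Gamma=\sum_{m\ge0}h(m),$$

with $h=0$ if no class is fast. We prove the proposition with $\lambda+\theta+\lambda\Gamma$ in place of $\delta$, provided that the grid is uniform or no class is fast.

This suffices. The choice $\theta=\mu\Delta$ gives $\lambda+\mu\Delta$, which equals $\delta$ on a non-uniform grid and whenever $\mu\Delta\le\lambda$. In the remaining case we may also choose $\theta=\lambda$. Put $b=\min\{\mu\Delta,1\}>\lambda$. Then $h$ is decreasing and $h(u)\le\max_{\lambda\le y\le b}ye^{-uy}$, so

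$$
\Gamma\le1+\int_0^{1/b}be^{-ub}\,du+\int_{1/b}^{1/\lambda}\frac{du}{eu}+\int_{1/\lambda}^\infty\lambda e^{-u\lambda}\,du=2+\frac Le .
$$

Hence $\lambda+\theta+\lambda\Gamma\le\lambda(4+L/e)$.

### A.2 Lower Bound for $Q$

Here the virtual system is continuous, so $\sum_j\mathbb ER_j=\overline Q(\mathbf n,0)$.

**Offers.** If the last virtual arrival of $I_j$ comes at time $s$, offer it to the real system at $t_{j+1}$ with probability $e^{-\nu((t_j,s])}$. Here $\nu$ of an interval means the mass of arrivals in it. An arrival at $s$ is last with probability $e^{-\nu((s,t_{j+1}])}$. So, given the past, each arrival of $I_j$ is offered with probability $e^{-\lambda_j}$. The offers are independent across cells, with laws $e^{-\lambda_j}\nu_j\le c_j\nu_j$.

**Real decisions.** Call a task arriving at $s\in I_j$ *short* if $s+S\le t_{j+1}$. Suppose it is offered, the virtual system accepted it, and a real server is free.

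- If it is not short, start it with service time $s+S-t_{j+1}$. Call it *tied*.
- If it is short and fast, start it with service time $S^*$. Call it a *stray*.

Reject every other offer. The initial tasks are tied, with the same completion times in both systems.

At each epoch, let the controller know the histories of both systems and the offers so far. Given this information, the real residual service times are independent exponentials with the correct rates, and later offers are independent of them. The real expected reward is therefore at most $Q(\mathbf n,0)$.

**Lost reward.** Suppose the virtual system accepts a task at $s\in I_j$. Each earlier tied task still in service at $t_{j+1}$ was in virtual service at $s$, so there are at most $N-1$ of them. The real system therefore collects the reward unless one of the following holds:

1. the task is not offered;
2. the task is slow and short;
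3. a stray from an earlier cell is in service at $t_{j+1}$.

Given the virtual history up to the acceptance, the first two events have probabilities at most $\lambda$ and $\theta$. They cost at most $(\lambda+\theta)\mathbb ER_j$.

The third event needs a fast class, so we may assume the grid is uniform. The event requires a fast task $x$, in a cell $I_i$ with $i<j$, that is last in its cell, is short, and has $S^*>(j-i)\Delta$.

Deleting such an $x$ does not change $R_j$. Indeed, $x$ cannot affect earlier decisions, no decision follows it in $I_i$, and it has left by $t_{i+1}$. The virtual state at $t_{i+1}$ is thus unchanged, and the virtual policy is Markov.

Apply the Mecke equation to the marked arrival process, and then drop the requirement that $x$ is last. The cost of the third event is at most

$$
\mathbb ER_j\sum_{i<j}\int_{k\text{ fast}}\min\{\mu_k\Delta,1\}\,e^{-(j-i)\mu_k\Delta}\,d\nu_i\le\lambda\Gamma\,\mathbb ER_j .
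$$

Summing over $j$ proves (4).

### A.3 Upper Bound for $Q$

Now the virtual system is discrete, so $\sum_j\mathbb ER_j=Q(\mathbf n,0)$. The real controller simulates it one cell ahead.

**Offers.** If the first real arrival of $I_j$ comes at time $s$, select it with probability $e^{-\nu((s,t_{j+1}])}$. This decision is made at time $s$, and the selected task has law $e^{-\lambda_j}\nu_j$. It becomes the virtual offer at $t_{j+1}$.

If nothing is selected, generate a fictitious offer from a law proportional to $\nu_j$, with the probability that brings the total offer law to $c_j\nu_j$. This is possible because $e^{-\lambda_j}\le c_j$ and $c_j\lambda_j\le1$. Given the offer and the virtual past, the offer is genuine with probability $e^{-\lambda_j}/c_j\ge1-\lambda$.

**Real decisions.** Here call a task *short* if $S\le\Delta$. Suppose a task is selected, the virtual policy accepts it, and a real server is free when it arrives.

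- If it is not short, start it at once with service time $S-\Delta$. Call it *tied*.
- If it is short and fast, start it at once with service time $S^*$. Call it a *stray*.

Reject every other arrival. The real system starts from the state $\widetilde{\mathbf n}$ formed by the initial tasks that are not short. These are tied, with service times $S-\Delta$.

In every case the real service time is exponential with the correct rate. To implement the construction, the controller draws privately whether a task is short. It learns $S$ from the real completion if the task is tied, and draws $S$ privately otherwise.

**The policy uses no future information.** Consider a tied task with virtual start $t_a\le t_j$ and real start $s\le t_a$. It is in virtual service at $t_{j+1}$ exactly when

$$S-\Delta>t_{j+1}-\Delta-t_a .$$

The right side is at most $t_j-s$. This has two consequences. First, the condition is decided by real time $t_j$, so the virtual state before the decision at $t_{j+1}$ is known at $t_j$. Second, if the task is in real service at any time in $I_j$, then it belongs to that virtual state.

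**Lost reward.** By the second consequence, the real system collects $R_j$ unless the offer is fictitious, or it is slow and short, or an earlier stray is in service during $I_j$. The first two events cost at most $(\lambda+\theta)\mathbb ER_j$.

For the third event we may again assume a uniform grid. For $i<j$, let $A_{ij}$ be the event that the offer from $I_i$ is genuine, fast and short, and has $S^*>(j-i-1)\Delta$. The third event implies some $A_{ij}$, and

$$\Pr(A_{ij})\le e^{-\lambda_i}\lambda\,h(j-i-1).$$

A short task leaves the virtual system before the next decision. So $R_j$ has the same law given $A_{ij}$ as given that $I_i$ produces no offer. The latter event has probability $e^{-\lambda_i}$, and hence $\mathbb E[R_j\mid A_{ij}]\le e^{\lambda_i}\mathbb ER_j$. The third event therefore costs at most $\lambda\Gamma\,\mathbb ER_j$.

The real policy thus earns at least $(1-\delta)Q(\mathbf n,0)$. By (2), it earns at most

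$$\mathbb E\,\overline Q(\widetilde{\mathbf n},0)\le\overline Q(\mathbf n,0)+\Pr(\widetilde{\mathbf n}\ne\mathbf n)\,\overline Q(\mathbf 0,0).$$

Since $\Pr(\widetilde{\mathbf n}\ne\mathbf n)\le\Delta\sum_kn_k\mu_k$, this proves (5). For $\mathbf n=\mathbf 0$, the construction is the claimed policy. $\square$

## B Proof of Proposition 2

**(a)** Use one class, whose arrivals have mass $\lambda$ and lie in a single cell. Then $Q(\mathbf 0,0)=\frac{1-e^{-\lambda}}{\lambda}\int r\,d\nu$, while $\mathrm{OPT}\to\int r\,d\nu$ as $N\to\infty$. The claim follows from $\lambda/(1-e^{-\lambda})>1+\lambda/2$.

**(b)** Scale time so that $\Delta=1$, and take $N=1$. Put

$$b=\min\{\mu,1\},\qquad m_0=\lceil1/b\rceil,\qquad m_1=\lfloor1/(\lambda L)\rfloor .$$

Then $(m_1+2)/(m_0+1)\ge e^L/(3L)>1$, so $m_0\le m_1$. The classes are as follows.

- For $m_0\le m\le m_1$, class $m$ arrives in $I_{m_1-m}$ with mass $\lambda$. Its service rate is $1/m$ and its price is $r_m\le1$.
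- Class $0$ arrives in $I_{m_1}$ with mass $\zeta$. Its service rate is $b$ and its price is $1/\zeta$.

Each arrival rate is a narrow Lipschitz bump at one end of its cell. Each price is uniform on a narrow interval around the stated value. We let these widths and $\zeta$ tend to $0$, and let $T\to\infty$. The terms $o(1)$ below refer to this limit and are uniform over policies.

In either model, let $A_m\le\lambda$ be the expected number of class-$m$ tasks that a policy accepts. Let $d_m$ be the limiting time between the offer of class $m$ and that of class $0$. There is only one server, so class $0$ finds it occupied with probability $\sum_mA_me^{-d_m/m}+o(1)$. The expected reward is therefore at most

$$1+\sum_{m=m_0}^{m_1}A_m\big(r_m-e^{-d_m/m}\big)+o(1),\tag{6}$$

with equality if class $0$ is accepted whenever possible. In the discrete model, $d_m=m$.

*First instance.* Put each class $m\ge m_0$ at the end of its cell, and class $0$ at the start of its cell. In continuous time, $d_m=m-1$. Choose $r_m=e^{-(m-1)/m}$, so that $\mathrm{OPT}=1+o(1)$. In the discrete model, the bracket in (6) is $e^{-1}(e^{1/m}-1)$.

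*Second instance.* Put each class $m\ge m_0$ at the start of its cell, and class $0$ at the end of its cell. In continuous time, $d_m=m+1$. Choose $r_m=e^{-1}$, so that $Q(\mathbf 0,0)=1+o(1)$. In the continuous model, the bracket is $e^{-1}(1-e^{-1/m})$.

Both brackets are at least $1/(e(m+1))$. Consider the policy that accepts whenever it can. It accepts a class-$m$ task if one arrives and no earlier class has arrived, so $A_m\ge\lambda e^{-\lambda m_1}\ge\lambda(1-1/L)$. The sum in (6) is then at least

$$\frac\lambda e\Big(1-\frac1L\Big)\ln\frac{m_1+2}{m_0+1}\ \ge\ \frac\lambda e\big(L-\ln(3L)-1\big).\qquad\square$$

**Remark.** The logarithm does not depend on bursts within a cell. In the second instance, make each rate constant on its cell. Then (3) and the STA-HMDP both have value $1+o(1)$. In continuous time, a class-$m$ task at position $u\le1/4$ of its cell has bracket

$$e^{-1}\int_0^1\big(1-e^{-(v-u)/m}\big)dv\ \ge\ e^{-1}\Big(\frac1{4m}-\frac1{m^2}\Big).$$

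Accepting only class $0$ and these tasks with $m\ge8$ gives $\mathrm{OPT}\ge1+\Omega(\lambda L)$ for large $L$.

## C Proof of Proposition 3

Let $\overline Q^\circ$ be the continuous value of the instance with rates $\Lambda_k(t_j)$ and rewards $p\,g_k(t_{j+1})$ on each $I_j$. The discrete value $Q^\circ$ of that instance is the value of the STA-HMDP.

Adding an independent stream of tasks cannot lower the continuous value, since they can be rejected. It raises the value by at most their expected total reward, since they can be simulated. Compare both sets of rates with their pointwise minimum. It follows that replacing $\Lambda_k(s)$ by $\Lambda_k(\lfloor s\rfloor)$ changes the value by at most the integral part of $\beta_i$.

Changing the rewards then alters the return of any policy by at most

$$\sum_k\mathbb E[p_k]\,\Lambda^*\Delta\sum_{j\ge i}\big(g_k(t_j)-g_k(t_{j+1})\big)=\sum_k\mathbb E[p_k]\,\Lambda^*\Delta\,g_k(t_i).$$

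Hence $|\overline Q^\circ-\overline Q|\le\beta_i$ at time $t_i$. Proposition 1 and (2) give

$$|Q^\circ(\mathbf n,t_i)-\overline Q^\circ(\mathbf n,t_i)|\le\frac{\delta+N\mu\Delta}{1-\delta}\,\overline Q^\circ(\mathbf 0,t_i).$$

Thus $|Q^\circ-\overline Q|\le\eta_i$ at time $t_i$. In both models, values and critical prices are obtained by the formulas of Section 3. The two stated bounds follow.

For Lipschitz rates, $\beta_i=O(\Delta(T-t_i))$, because $g_k(t_i)\le\mu(T-t_i)$. Also $\delta=O(\Delta)$ and $\overline Q(\mathbf 0,t_i)=O(T-t_i)$. So $\eta_i=O(\Delta(T-t_i))$. Concavity gives $g_k(t_i)\ge g_k(0)(T-t_i)/T$, which makes the bound on critical prices uniform in $t_i$.

For rates of bounded variation, the integral in $\beta_i$ is at most $\Delta$ times the variation of $\Lambda_k$. So $\eta_i=O(\Delta)$. $\square$

## D Proof of Proposition 4

Let $\mathrm{OPT}_j$ be the optimal value of Instance $j$ from the empty state. In each instance, completions occur at rate at most $N'\mu$, and at most $N'$ tasks remain at time $T$. Every policy therefore satisfies

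$$\mathbb E[\text{number of accepted tasks}]\le N'\tau.\tag{7}$$

We use two Chernoff bounds for a Poisson variable $X$ with mean $m$:

$$\Pr(X\ge x)\le e^{-(x-m)^2/(2x)}\quad(x\ge m),\qquad\Pr(X\le m/2)\le e^{-m/8}.$$

### D.1 Grouping the Servers

**Lemma 1.** $G\cdot\mathrm{OPT}_1\ge(1-3\varepsilon)\,\mathrm{OPT}$.

*Proof.* This is the usual independent rounding argument, as in Feng, Niazadeh and Saberi (2024). There is nothing to prove if $G=1$. Otherwise $N'\ge N_0$.

Let $\alpha(s,k,r)$ be the probability that the optimal policy of the original instance would accept $(s,k,r)$ in its state just before time $s$. Then

$$\int r\alpha\,d\nu=\mathrm{OPT},\qquad\int_{s\le t}\alpha\,e^{-\mu_k(t-s)}d\nu\le N\quad\text{for all }t,$$

because the second integral is the expected occupancy at time $t$.

In Instance 1, independently make each arrival a candidate with probability $(1-2\varepsilon)\alpha$. Accept a candidate whenever a server is free. If all candidates were served, the occupancy at any fixed time would be Poisson with mean at most

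$$(1-2\varepsilon)N/G\le(1-2\varepsilon)(N'+1)\le(1-\varepsilon)N'.$$

By the Mecke equation, each candidate is therefore blocked with probability at most $e^{-\varepsilon^2N'/2}\le\varepsilon$. The expected reward is at least $(1-\varepsilon)(1-2\varepsilon)\mathrm{OPT}/G$. $\square$

### D.2 Aggregating the Classes

**Lemma 2.** $\mathrm{OPT}_2\ge(1-2\varepsilon)\,\mathrm{OPT}_1$.

*Proof.* Merging classes of equal rate does not change the value, since the solution of (1) for the merged instance also solves it for the unmerged one. We may therefore keep the original labels.

Let $\mu_k'$ be the rounded rate. Put $u_k=\ell/\mu_k'$ if $\mu_k'>0$, and $u_k=T$ otherwise. In both cases $0\le(\mu_k-\mu_k')u_k\le\varepsilon$.

Let $S$ and $S'$ be exponential with rates $\mu_k$ and $\mu_k'$. Comparing the densities on $(0,u_k)$ and the atoms at $u_k$ shows that, for some probability law $\xi_k$,

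$$\mathrm{Law}(\min\{S,u_k\})=e^{-\varepsilon}\,\mathrm{Law}(\min\{S',u_k\})+(1-e^{-\varepsilon})\,\xi_k .$$

The controller of Instance 2 runs the optimal policy of Instance 1 virtually, on the same arrivals. At each virtual acceptance it tosses a fresh coin with success probability $e^{-\varepsilon}$.

- On success, it starts the real task, whose service time is $S'$, and sets $\min\{S,u_k\}=\min\{S',u_k\}$.
- On failure, it rejects the real task and draws $\min\{S,u_k\}$ from $\xi_k$.

It stops at the first time $\sigma$ at which a virtual task reaches age $u_k$, or at $\sigma=T$ if none does so earlier.

Up to $\sigma$, the virtual system has the correct law, and every real task in service is also in virtual service. The real policy is therefore feasible. It earns $e^{-\varepsilon}$ times the expected virtual reward before $\sigma$.

A task with $\mu_k'=0$ cannot cause $\sigma<T$. Any other accepted task reaches age $u_k$ with probability at most $e^{-\ell}$. By (7), $\Pr(\sigma<T)\le N'\tau e^{-\ell}=\varepsilon$.

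The time $\sigma$ is a stopping time of the virtual system. By (2), the expected reward that system would earn after $\sigma$ is at most $\varepsilon\,\mathrm{OPT}_1$. Hence $\mathrm{OPT}_2\ge e^{-\varepsilon}(1-\varepsilon)\mathrm{OPT}_1$. $\square$

### D.3 Filtering the Arrivals

**Lemma 3.** $\mathrm{OPT}_3\ge(1-5\varepsilon)\,\mathrm{OPT}_2$.

*Proof.* The controller of Instance 3 simulates the removed tasks and runs the optimal policy of Instance 2 virtually.

If $\rho>0$, the tasks with $r\ge\rho$ have mass at least $1$. Accepting the first of them shows that $\mathrm{OPT}_2\ge\rho/2$. By (7), the expected virtual reward from tasks with $r\le\rho e^{-\ell}$ is at most $\varepsilon\rho\le2\varepsilon\,\mathrm{OPT}_2$. We give up this reward.

Let $w$ be the block length, so that $\mu w\le\varepsilon$. Call a virtually accepted task *long* if its virtual service time $S$ exceeds $w$. The controller draws this event privately at acceptance, and it has probability at least $1-\varepsilon$. The real policy is as follows.

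- A long task that is kept is started at once.
- A long task that is removed and has a type creates a *request* of that type. The request expires at the end of the block.
- A kept arrival not covered by the first rule is started if a request of its type is open. It then fills the oldest such request.

Each real task thus stands for one long virtual task. Set that task's $S$ equal to $w$ plus the real service time, and draw all other virtual service times privately. By memorylessness, the virtual system has the correct law.

A real task starts within time $w$ after the virtual task it stands for. Its service interval therefore lies inside the virtual one. So a server is always available, and every virtual completion is known by the time it occurs.

All long tasks accepted in a block are in virtual service at its end, so there are at most $N'$ of them. Within a type, every request precedes every kept arrival. Hence all requests of a type are filled if at least $N'$ kept tasks of that type arrive.

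Given the history up to a request, the number of these kept tasks is Poisson with mean $4N_0>2N'$. It is below $N'$ with probability at most $e^{-N_0/2}\le\varepsilon$. A filled request earns at least $e^{-\varepsilon}$ times its virtual reward. Therefore

$$\mathrm{OPT}_3\ge(1-\varepsilon)^2e^{-\varepsilon}(1-2\varepsilon)\,\mathrm{OPT}_2\ge(1-5\varepsilon)\,\mathrm{OPT}_2.\qquad\square$$

### D.4 Main Proof

On the grid of Step 4 we may take $\lambda=\varepsilon$, and $\mu\Delta\le\varepsilon$. Proposition 1 turns the solution of the abstract model into a policy for Instance 3 with expected reward at least $(1-2\varepsilon)^2\,\mathrm{OPT}_3$.

In the original system, route each arrival uniformly to one of $G$ groups of $N'$ servers. Each group rejects the tasks removed in Step 3 and runs this policy. It treats an accepted task with true service time $S$ as lasting $(\mu_k/\mu_k')S\ge S$, or for ever if $\mu_k'=0$. Each group then faces exactly Instance 3. By Lemmas 1–3, the total expected reward is at least

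$$(1-2\varepsilon)^2(1-5\varepsilon)(1-2\varepsilon)(1-3\varepsilon)\,\mathrm{OPT}\ge(1-14\varepsilon)\,\mathrm{OPT}.$$

The kept mass is at most

$$1+4N_0\,\lceil\tau/\varepsilon\rceil\,K'\,\lceil\ell/\varepsilon\rceil=O(\tau\ell^4/\varepsilon^5).$$

The number of cells is at most $\lceil\tau/\varepsilon\rceil$ plus this mass divided by $\varepsilon$, which is $O(\tau\ell^4/\varepsilon^6)$.

Finally, the number of states is

$$\binom{N'+K'}{N'}\le\min\big\{(N'+1)^{K'},\,(K'+1)^{N'}\big\}.$$

Substituting $N'<2N_0$ and $K'=O(\ell^2/\varepsilon)$ gives the stated bounds. $\square$
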